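# How Mixing Time and Regularizer Conditioning Govern Feasibility in the Distributed Regularized Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how the worst-case constraint violation of the distributed regularized primal-dual method of Badiei and Li depends on the number $m$ of global constraints, the mixing time $\tau$ of the network, and the largest allowed condition number $Q$ of the dual regularizer. The functions are convex and 1-Lipschitz, the domain has diameter at most one, and the step size is a constant not exceeding the inverse smoothness of the regularizer. For $m\ge2$, a class of lazy symmetric weights available on every connected graph, and $\delta\le1/(100Q\tau)$, the optimally tuned method needs $\Theta\big((M+\sqrt{M\tau})\delta^{-4}\big)$ iterations to bring every constraint at every node's averaged iterate below $\delta$ and keep it there. Here $M=\max\{1,m/Q\}$. Thus ill-conditioning helps, and a condition number of order $m$ is necessary and sufficient to remove the dependence on $m$. The square root comes from a sharp consensus bound: global constraints separate the nodes in proportion to $\sqrt\tau$, whereas private objectives do so in proportion to $\tau$. With a single constraint, $\mathcal O(\delta^{-4}\log 2\tau)$ iterations suffice.**

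## I. Introduction

In many networked problems the costs are private while the constraints are common knowledge. A group of $n$ nodes, each communicating only with its neighbors, must then solve

$$\min_{\mathbf x\in\mathcal X} f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x), \tag{1a}$$

$$\text{subject to: } g_k(\mathbf x)\le0,\quad k=1,\dots,m, \tag{1b}$$

where node $i$ knows $f_i$ and all of $g\equiv(g_1,\dots,g_m)$. Badiei and Li [1] proposed a primal-dual subgradient method for this problem that needs no Slater vector. It controls the multipliers with an arbitrary smooth and strongly convex regularizer $\psi$.

Their analysis suggests two design rules. The violation bound increases with the condition number of $\psi$, which favors a Euclidean regularizer. The consensus bound is the product of the multiplier norm and the inverse spectral gap, which favors small multipliers. We show that, for the largest constraint violation, the first rule should be reversed. We also show that the second overstates the effect of the network quadratically.

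Dual regularization was used by Mahdavi, Jin and Yang [3] to obtain an average violation of order $T^{-1/4}$ after $T$ iterations. Distributed variants appear in [4], [5]. These works give upper bounds for Euclidean regularizers. The extended version [2] of [1] asks whether the growth of its objective bound with $m$ can be improved. A common device is to replace the constraints by their maximum [6]. Different centralized algorithms achieve a better exponent of $T$ without Slater's condition [7], [8]. Our lower bounds concern the method of [1], and our subject is its dependence on the regularizer, the constraints and the network.

Guarantees for individual nodes are usually obtained by adding a consensus error to a network average [9], [10]. For smooth stochastic problems, independent noise contributes to this error through the square root of the inverse spectral gap [11]. We find the same scaling for global nonsmooth constraints, with no randomness involved. The closest antecedent is the stability analysis of Bassily et al. [12], who use monotonicity to show that two subgradient trajectories separate like the square root of time. We borrow that idea, along with the classical use of a new coordinate at each step of a worst-case example. Our example must in addition produce a displacement that survives time averaging, for an arbitrary regularizer.

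Under the assumptions of Section II, this paper contributes i) a consensus bound that is sharp for every lazy weight matrix, ii) an objective bound free of $m$ under explicit conditions on the step size and regularizer, iii) matching bounds on the time after which the violation stays below a small tolerance, for $m\ge2$ and lazy weights, and iv) an exponentially smaller dependence on the mixing time when $m=1$.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\Pi$ is Euclidean projection, and $\mathbf p^+$ is the positive part of $\mathbf p$. The all-ones vector is $\mathbf 1$, and $\mathbf e_a$ is a coordinate vector. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## II. Problem Statement

An *instance* consists of a closed convex set $\mathcal X\ni\mathbf 0$ of diameter at most one, in any dimension, and convex functions $f_i,g_k$ whose subgradients on $\mathcal X$ have norm at most one. We assume that (1) is feasible and denote a solution by $\mathbf x^*$. In particular, $g_k\le1$ on $\mathcal X$. The subgradients used by the nodes, written $\nabla f_i$ and $\nabla g_k$, are arbitrary and count as part of the instance.

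**Definition 1** (following [1])**.** A differentiable function $\psi$ is *admissible* if $\psi(\mathbf 0)=0$, $\nabla\psi(\mathbf 0)=\mathbf 0$, and $\psi$ is $\eta$-strongly convex and $\gamma$-smooth on $\mathbb R^m_+$. Its condition number is $Q_\psi\equiv\gamma/\eta$.

Throughout, the step size $\alpha$ satisfies $\alpha\gamma\le1$. This is weaker than the restriction $\alpha\le1/(2Q_\psi^2\eta)$ of [1]. We use three standard facts on $\mathbb R_+^m$: the gradient $\nabla\psi$ is $\gamma$-Lipschitz, the map $\lambda\mapsto\lambda-\alpha\nabla\psi(\lambda)$ is $(1-\alpha\eta)$-Lipschitz, and

$$\langle\nabla\psi(\lambda),\lambda'-\mu\rangle\ge\psi(\lambda')-\psi(\mu)-\tfrac\gamma2\|\lambda'-\lambda\|^2. \tag{2}$$

The weight matrix $W$ is doubly stochastic of order $n\ge2$, with second singular value $\sigma_2<1$.

**Definition 2.** The *mixing time* $\tau$ is the least positive integer with $\max_i\sum_j|[W^\tau]_{ij}-1/n|\le1/2$ and $\sigma_2^\tau\le1/2$. We call $W$ *lazy* if it is symmetric, $W_{ii}\ge1/2$, and $W_{ij}\le1/4$ for $i\ne j$.

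**Remark 1.** We have $\frac1{2(1-\sigma_2)}\le\tau\le\big\lceil\frac{\log(2\sqrt n)}{1-\sigma_2}\big\rceil$. For symmetric $W$ the first condition implies the second, so $\tau$ is the usual total variation mixing time. The lazy Metropolis weights of [2], namely $W_{ij}=1/(2+2\max\{\deg i,\deg j\})$ on edges, are lazy on every connected graph.

Every mean-zero $v\in\mathbb R^n$ satisfies $\|W^sv\|_\infty\le2^{-\lfloor s/\tau\rfloor}\|v\|_\infty$. Hence a recursion $v^{t+1}=Wv^t+\xi^t$ started at zero with mean-zero inputs obeys

$$\|v^t\|_\infty\le2\tau\sup_s\|\xi^s\|_\infty. \tag{3}$$

To state the method, write $\mathbf z=(\mathbf x,\lambda)$ and

$$\Phi(\mathbf z)\equiv\Big(\sum_k\lambda_k\nabla g_k(\mathbf x),\ \nabla\psi(\lambda)-g(\mathbf x)\Big).$$

**Algorithm 1** (Badiei and Li [1])**.** Start from $\mathbf z_i^0=\mathbf 0$. For $t\ge0$, set

$$G_i^t=\Phi(\mathbf z_i^t)+(\nabla f_i(\mathbf x_i^t),\mathbf 0),\qquad \hat{\mathbf z}_i^t=\mathbf z_i^t-\alpha G_i^t,\qquad \mathbf z_i^{t+1}=\Pi_{\mathcal X\times\mathbb R_+^m}\Big(\sum_jW_{ij}\hat{\mathbf z}_j^t\Big).$$

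Node $i$ outputs $\tilde{\mathbf x}_i^T=\frac1T\sum_{t=1}^T\mathbf x_i^t$.

**Definition 3.** For given $m,W,\alpha,\psi$, let $V_T$ be the supremum of $\max_{i,k}g_k(\tilde{\mathbf x}_i^T)$ over instances. The *settling time* $T_\delta(m,Q,W)$ is the least $T$ for which some $\alpha$ and some admissible $\psi$ with $Q_\psi\le Q$ give $V_{T'}\le\delta$ for all $T'\ge T$.

## III. Convergence Analysis

### A. Main Results

Define

$$\Lambda_i^t\equiv\|\lambda_i^t\|_1,\qquad \beta_T^2\equiv\frac1{nT}\sum_{t=1}^T\sum_i(\Lambda_i^t)^2,\qquad \Delta_t\equiv\max_{i,j}\|\mathbf z_i^t-\mathbf z_j^t\|.$$

We begin with the consensus terms.

**Proposition 1.** *Suppose that*

$$\alpha^2(m+\gamma^2)\tau\le1/24. \tag{4}$$

*Then $\big(\frac1T\sum_{t=1}^T\Delta_t^2\big)^{1/2}\le42\alpha(\tau+\beta_T\sqrt\tau)$. If $\Lambda_i^t\le\beta$ for all $i$ and $t\le T$, then also $\Delta_T\le42\alpha(\tau+\beta\sqrt\tau)$.*

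In [1, Proposition 3], the bound on the multipliers is multiplied by $\log(T\sqrt n)/(1-\sigma_2)$. Here it is multiplied by $\sqrt\tau$.

The next result involves two features of the regularizer: its growth in the $\ell_1$-norm and its growth along the coordinate axes.

**Theorem 2.** *Suppose that (4) holds, that $\alpha T\ge1$, and that for some $\nu\ge\theta\ge16\alpha$,*

$$\psi(\lambda)\ge\tfrac\theta2\|\lambda\|_1^2\quad(\lambda\in\mathbb R^m_+),\qquad \psi(s\mathbf e_k)\le\tfrac\nu2s^2\quad(s\ge0,\ 1\le k\le m).$$

*Then $\beta_T^2\le32/\theta$, and for every node $i$ and constraint $k$,*

$$f(\tilde{\mathbf x}_i^T)-f(\mathbf x^*)\le\frac1{\alpha T}+271\alpha\tau, \tag{5}$$

$$g_k(\tilde{\mathbf x}_i^T)\le4\sqrt{\nu+\frac1{\alpha T}}+42\alpha\tau+240\alpha\sqrt{\frac\tau\theta}. \tag{6}$$

The bound (5) contains neither $m$ nor $Q_\psi$. For constant step sizes, this answers the question of [2] mentioned above. We next give lower bounds for an arbitrary regularizer.

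**Theorem 3.** *Let $\psi$ be admissible and $\alpha\gamma\le1$.*

*(a) For every $W$ and $T$, we have $V_T^2\ge\min\{1,\max\{\eta,1/(\alpha T)\}\}$.*

*(b) For every $W$, if $\gamma\le\alpha m/64$, then $\liminf_TV_T\ge1/8$.*

*(c) Let $m\ge2$ and let $W$ be lazy. Suppose that $\alpha m/64\le\gamma\le1/(4Q_\psi)$ and $\alpha\le1/(100Q_\psi\tau\sqrt m)$. Then there is $\beta\ge\frac14\sqrt{m/\gamma}$ with the following property. For every large $T$, some instance with identical objectives has $\Lambda_i^t\le3\beta$ for all $i$ and $t\le T$, and*

$$\max_{i,j}\|\tilde{\mathbf x}_i^T-\tilde{\mathbf x}_j^T\|\ge c_0\alpha\beta\sqrt\tau,\qquad \max_{i,k}g_k(\tilde{\mathbf x}_i^T)\ge\frac1{32\beta}+c_0\alpha\beta\sqrt\tau.$$

*Here $c_0>0$ is an absolute constant.*

Part (c) shows that the term $\alpha\beta\sqrt\tau$ of Proposition 1 is attained, even by the averaged iterates. Theorems 2 and 3 together give our main result.

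**Theorem 4.** *Let $m\ge2$, $Q\ge1$, $M\equiv\max\{1,m/Q\}$ and $0<\delta\le1/(100Q\tau)$. For every lazy $W$,*

$$T_\delta(m,Q,W)=\Theta\left(\frac{M+\sqrt{M\tau}}{\delta^4}\right).$$

*The upper bound holds without laziness. It is attained by*

$$\psi(\lambda)=\frac\eta2\Big(\|\lambda\|^2+\frac{q-1}m\langle\mathbf 1,\lambda\rangle^2\Big),\quad q=\min\{Q,m\},\quad \eta=\frac{\delta^2}{900},\quad \alpha=\frac{\eta}{16(M+\sqrt{M\tau})}. \tag{7}$$

*Moreover, $T_\delta(m,Q,W)\ge m/(64Q\delta^4)$ for every $W$ and every $\delta<1/8$.*

The hypothesis $m\ge2$ cannot be dropped.

**Theorem 5.** *For every $W$ and $0<\delta\le1/\tau$, we have $T_\delta(1,1,W)=\mathcal O(\delta^{-4}\log2\tau)$.*

**Remark 2.** For $q=m$, the regularizer (7) is comparable to $\eta\|\lambda\|_1^2$, so it imitates replacing the constraints by their maximum. On a network the two devices differ. On a cycle with lazy Metropolis weights and small $\delta$, separate constraints need order $n\delta^{-4}$ iterations with the best regularizer. The merged constraint needs only $\mathcal O(\delta^{-4}\log n)$.

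**Remark 3.** The violation in [1] is measured by $\|g^+\|$. Our lower bounds apply to it unchanged, and our upper bounds apply with an extra factor $\sqrt m$. The benefit of ill-conditioning is claimed only for the largest violation.

### B. Proofs

Theorem 3 is proved in Section IV.

*Proof of Proposition 1.* Fix $t$ and two nodes $i,j$, and let $D=\|\mathbf z_i-\mathbf z_j\|$. By the subgradient inequality, the primal part of $\langle\Phi(\mathbf z_i)-\Phi(\mathbf z_j),\mathbf z_i-\mathbf z_j\rangle$ is at least $\langle\lambda_i-\lambda_j,g(\mathbf x_i)-g(\mathbf x_j)\rangle$. The dual part is at least the negative of this quantity. Hence the inner product is nonnegative. Also, since $\Lambda_i\le\Lambda_j+\sqrt mD$,

$$\|\Phi(\mathbf z_i)-\Phi(\mathbf z_j)\|^2\le(\Lambda_i+\Lambda_j)^2+(m+\gamma^2)D^2\le8\Lambda_j^2+3(m+\gamma^2)D^2.$$

By (4), the squared distance after the step along $-\alpha\Phi$ is at most $(1+\frac1{8\tau})D^2+8\alpha^2\Lambda_j^2$. The objectives add at most $2\alpha$ to the distance. Young's inequality with parameter $1/(8\tau)$ gives

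$$\|\hat{\mathbf z}_i-\hat{\mathbf z}_j\|^2\le\rho D^2+36\alpha^2(\tau+\Lambda_j^2),\qquad\rho\equiv e^{1/(4\tau)}.$$

Let $d_i^t=\frac1n\sum_j\|\mathbf z_i^t-\mathbf z_j^t\|^2$, with mean $\bar d^t$ and maximum $D_t$ over $i$. Let $\varepsilon_t=36\alpha^2(\tau+\frac1n\sum_j(\Lambda_j^t)^2)$. Projection is nonexpansive, so Jensen's inequality and the contraction of the variance under $W$ yield, respectively,

$$d_i^{t+1}\le\rho\sum_jW_{ij}d_j^t+\varepsilon_t,\qquad \bar d^{t+1}\le\rho\sigma_2^2\bar d^t+\varepsilon_t.$$

Set all quantities to zero at negative times, and let $E_t=\sum_{s=t-\tau}^{t-1}\varepsilon_s$. Iterating $\tau$ times and using $\rho^\tau\le4/3$, we get

$$\bar d^t\le\tfrac43\big(\tfrac14\bar d^{t-\tau}+E_t\big),\qquad D_t\le\tfrac43\big(\bar d^{t-\tau}+\tfrac12D_{t-\tau}+E_t\big).$$

Summing over $t\le T$ gives $\sum\bar d^t\le2\sum E_t$, and then $\sum D_t\le12\sum E_t$. The same holds with maxima in place of sums. Both claims follow from $\Delta_t^2\le4D_t$ and $4\cdot12\cdot36<42^2$. ∎

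*Proof of Theorem 2.* For every $\mathbf z\in\mathcal X\times\mathbb R_+^m$, the optimality condition of the projection gives

$$\sum_jW_{ij}\Big[2\alpha\langle G_j^t,\mathbf z_i^{t+1}-\mathbf z\rangle+\|\mathbf z_i^{t+1}-\mathbf z_j^t\|^2\Big]\le\sum_jW_{ij}\|\mathbf z_j^t-\mathbf z\|^2-\|\mathbf z_i^{t+1}-\mathbf z\|^2. \tag{8}$$

Take $\mathbf z=(\mathbf x^*,\mu)$. Abbreviate $(\mathbf x,\lambda)=\mathbf z_j^t$, $(\mathbf x',\lambda')=\mathbf z_i^{t+1}$ and $r=\|\mathbf x'-\mathbf x\|$, and let $\Lambda,\Lambda'$ be the $\ell_1$-norms of $\lambda,\lambda'$. Convexity, the Lipschitz bounds, feasibility of $\mathbf x^*$ and (2) show that $\langle G_j^t,\mathbf z_i^{t+1}-\mathbf z\rangle$ is at least

$$\begin{aligned}&f_j(\mathbf x')-f_j(\mathbf x^*)+\langle\mu,g(\mathbf x')\rangle+\big[\langle\lambda,g(\mathbf x)\rangle-\langle\lambda',g(\mathbf x')\rangle\big]\\&\quad+\psi(\lambda')-\psi(\mu)-\tfrac\gamma2\|\lambda'-\lambda\|^2-(2+\Lambda+\Lambda'+\|\mu\|_1)r.\end{aligned}$$

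The term with $\gamma$ is absorbed by the squared increment in (8), because $\alpha\gamma\le1$. For the last term we use

$$(2+\Lambda+\Lambda'+\|\mu\|_1)r-\frac{r^2}{2\alpha}\le2\alpha\big(4+\Lambda^2+\Lambda'^2+\|\mu\|_1^2\big).$$

Now average over $i,j$ and $0\le t<T$ with weights $W_{ij}/(nT)$. The bracket telescopes, like the cross term in [15]. Since $g_k\le1$, its average is at least

$$-\frac1{nT}\sum_i\Lambda_i^T\ge-\frac{\beta_T}{\sqrt T}\ge-\frac\theta8\beta_T^2-\frac2{\theta T}.$$

Let $P$ be the average of $f_j(\mathbf x')-f_j(\mathbf x^*)$, and let $\bar g$ be the average of $g(\mathbf x')$. The lower bound on $\psi$ and $\theta\ge16\alpha$ give

$$P+\langle\mu,\bar g\rangle+\frac\theta8\beta_T^2\le8\alpha+\frac1{\alpha T}+\psi(\mu)+2\alpha\|\mu\|_1^2+\frac{\|\mu\|^2}{2\alpha T}. \tag{9}$$

We have $P\ge-1$, $8\alpha\le2$ and $\alpha T\ge1$. Thus $\mu=\mathbf 0$ gives $\beta_T^2\le32/\theta$. Taking $\mu=s\mathbf e_k$ gives $s\bar g_k\le4+s^2(\nu+1/(\alpha T))$ for all $s\ge0$, so

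$$\bar g_k\le4\sqrt{\nu+1/(\alpha T)}. \tag{10}$$

Let $\bar\Delta=\frac1T\sum_{t=1}^T\Delta_t$. Convexity gives $g_k(\tilde{\mathbf x}_i^T)\le\bar g_k+\bar\Delta$, and Proposition 1 proves (6). Likewise $f(\tilde{\mathbf x}_i^T)-f(\mathbf x^*)\le P+\bar\Delta$. Then (5) follows from (9) with $\mu=\mathbf 0$, since $42\alpha\beta_T\sqrt\tau-\theta\beta_T^2/8\le221\alpha\tau$. ∎

*Proof of Theorem 4.* The regularizer (7) has condition number $q$. It satisfies the hypotheses of Theorem 2 with $\theta=\eta/M\ge16\alpha$ and $\nu=2\eta$. Condition (4) holds because $\gamma=q\eta\le1$ and $\alpha^2m\tau\le\eta^2Q\tau/256$. For every $T\ge1/(\alpha\eta)$, (6) gives

$$V_T\le4\sqrt{3\eta}+42\alpha\tau+15\sqrt\eta\le\delta.$$

This proves the upper bound.

Conversely, suppose that $Q_\psi\le Q$ and $V_{T'}\le\delta<1/8$ for all $T'\ge T$. Parts (a) and (b) of Theorem 3 give

$$T\ge\frac1{\alpha\delta^2},\qquad\gamma\le Q\delta^2,\qquad\alpha<\frac{64\gamma}m\le\frac{64Q\delta^2}m. \tag{11}$$

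These imply $T\ge m/(64Q\delta^4)$.

If $W$ is lazy and $\delta\le1/(100Q\tau)$, then (11) also implies the hypotheses of part (c). That part gives $\beta\ge1/(32\delta)$ and $\beta\ge\sqrt{m/Q}/(4\delta)$, so $\beta\ge\sqrt M/(32\delta)$. It also gives $c_0\alpha\beta\sqrt\tau\le\delta$. Therefore $\alpha\sqrt{M\tau}\le32\delta^2/c_0$. Together with (11), this yields $\alpha(M+\sqrt{M\tau})=\mathcal O(\delta^2)$, and $T\ge1/(\alpha\delta^2)$ completes the proof. ∎

*Proof of Theorem 5.* We bound the disagreement in the values of $g$ directly. The argument adapts the moving comparison points of Zamani and Glineur [13]. We express them through Moreau envelopes, whose convexity carries the estimate through the averaging step.

Let $\ell=\lceil\log_22\tau\rceil$, $N=\ell\tau$, $\alpha=c\delta^2/\ell$, $\eta=16c\delta^2$ and $\psi(\lambda)=\eta\lambda^2/2$, where $c$ is a small absolute constant. Then $\alpha N\le c\delta$, and Theorem 2 applies with $\theta=\nu=\eta$ for $T\ge1/(\alpha\eta)$.

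We may assume that $g$ is positive somewhere on $\mathcal X$, so $|g|\le1$ on $\mathcal X$. By induction $\lambda_i^t\le1/\eta$. Hence $\lambda_i^{t+1}$ is within $2\alpha$ of $\sum_jW_{ij}\lambda_j^t$. Fix $s$ and let $\bar\lambda^s$ be the network mean at time $s$. By (3), $|\lambda_j^t-\bar\lambda^s|\le8\alpha\tau+2\alpha N\le1$ for $s\le t<s+N$. With $a=\alpha(1+\bar\lambda^s)$, every local primal step in this window therefore has the form

$$\hat{\mathbf x}=\mathbf x-a\nabla g(\mathbf x)+\xi,\qquad\|\xi\|\le3\alpha\le3a.$$

Let $\mathcal M_\rho(\mathbf x)=\min_{\mathbf y\in\mathcal X}\{g(\mathbf y)+\|\mathbf x-\mathbf y\|^2/(2\rho)\}$. This function is convex and does not increase under $\Pi_{\mathcal X}$. On $\mathcal X$ it lies between $g-\rho/2$ and $g$.

For $\rho\ge a$ and $\mathbf x\in\mathcal X$, let $\mathbf y$ attain $\mathcal M_{\rho+2a}(\mathbf x)$. Comparison with the candidate $\mathbf x$ gives $\|\mathbf x-\mathbf y\|\le2(\rho+2a)\le6\rho$. Put $\vartheta=\rho/(\rho+a)$ and $\mathbf y'=\mathbf x+\vartheta(\mathbf y-\mathbf x)$. Then

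$$g(\mathbf y')\le g(\mathbf y)+(1-\vartheta)(g(\mathbf x)-g(\mathbf y)),$$

$$\frac{\|\hat{\mathbf x}-\mathbf y'\|^2}{2\rho}\le\frac{\vartheta^2\|\mathbf x-\mathbf y\|^2}{2\rho}-(1-\vartheta)(g(\mathbf x)-g(\mathbf y))+18\alpha+\frac{8a^2}\rho.$$

Add these inequalities and use $\vartheta^2/\rho\le1/(\rho+2a)$. After averaging and projecting, we obtain

$$\mathcal M_\rho(\mathbf x_i^{t+1})\le\sum_jW_{ij}\mathcal M_{\rho+2a}(\mathbf x_j^t)+18\alpha+8a^2/\rho.$$

Apply this backward from time $s+N$ with $\rho=a,3a,\dots,(2N-1)a$. Since $\log N=\mathcal O(\ell)$,

$$g(\mathbf x_i^{s+N})\le\frac1n\sum_jg(\mathbf x_j^s)+2^{-\ell}\Delta_s+\mathcal O(a\ell+\alpha N).$$

Average over $1\le s\le T$. Shifting the time window costs at most $2N/T$, so Proposition 1 gives

$$g(\tilde{\mathbf x}_i^T)\le\bar g+\mathcal O\big(\alpha\ell(1+\beta_T)+\alpha N+N/T\big).$$

By (10) and $\beta_T^2\le32/\eta$, the right side is $\mathcal O(\sqrt c\,\delta)$ for all $T\ge1/(\alpha\eta)=\ell/(16c^2\delta^4)$. It is at most $\delta$ when $c$ is small enough. ∎

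## IV. Worst-Case Examples

We now prove Theorem 3. All three examples have polyhedral domains and constraints, so optimal multipliers exist, as [1] assumes. The objectives are identical. Consequently, the nodes follow a common trajectory as long as they select the same subgradients.

### A. A Weakly Enforced Constraint

Let $v>0$ be given by $v^2=\min\{1,\max\{\eta,1/(\alpha T)\}\}$. Take $\mathcal X=[0,1]$, $f_i(w)=w$, $g_1(w)=v(1-w)$, and $g_k\equiv0$ for $k>1$.

While $w=0$, we have $\|\lambda^{t+1}\|\le(1-\alpha\eta)\|\lambda^t\|+\alpha v$. Thus $\|\lambda^t\|\le v\min\{1/\eta,\alpha T\}\le1/v$ for $t\le T$. The primal gradient is therefore nonnegative, and $w$ stays at zero. The violation is $v$, which proves (a). ∎

### B. Repeated Constraints

Fix a large integer $N$, and let $b_r=2^{r-N-1}$ and $h_r=b_r/2$ for $0\le r\le N$. The set $\mathcal X$ is a box. It has one coordinate $y_0\in[0,b_0]$ and, for each *level* $r=1,\dots,N$, two coordinates in $[0,b_r]$. Its diameter is less than one. Take

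$$f_i(\mathbf y)=-\tfrac12y_0,\qquad g_1(\mathbf y)=\dots=g_m(\mathbf y)=\tfrac12\max\Big\{y_0,\ \max_{a,a'}(y_a-y_{a'})\Big\}.$$

The origin is feasible. Choose $N\ge2$ so large that $b_0\le\alpha/2$ and $mh_0\le\eta$.

Say that the iterate is *at level $r$* if one coordinate $a$ of that level equals $b_r$ and all other coordinates, except possibly $y_0$, vanish. All constraints then have the value $h_r$. The dual update is a projected gradient ascent step for

$$\phi_r(\lambda)=h_r\langle\mathbf 1,\lambda\rangle-\psi(\lambda).$$

Since $\alpha\gamma\le1$, these steps do not decrease $\phi_r$. If repeated, they drive it to its maximum, which is at least $\phi_r(h_r\mathbf 1/\gamma)\ge mh_r^2/(2\gamma)$.

For every vanishing coordinate $a'$ of a level $r'\ge\max\{r,1\}$, the vector $\frac12(\mathbf e_a-\mathbf e_{a'})$ is a subgradient of the constraints. Selecting it moves the iterate to level $r'$, provided that $\alpha\Lambda^t/2\ge b_{r'}$.

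At time one the iterate is at level zero and $\lambda^1=\mathbf 0$. It stays there while we select $\frac12\mathbf e_0$, because then $\Lambda^t\le mh_0/\eta\le1$. We use two rules.

- Move from level $r<N$ to level $r+1$ as soon as $\phi_r(\lambda^t)\ge mh_r^2/(4\gamma)$. This is possible because $\Lambda^t\ge\phi_r(\lambda^t)/h_r$, so $\alpha\Lambda^t/2\ge8h_r\ge b_{r+1}$.
- Otherwise, at a level $r\ge1$, move to the other coordinate of that level. Since $\phi_r\ge\phi_{r-1}$, we have $\phi_r(\lambda^t)\ge mh_r^2/(16\gamma)$ from the time of arrival. Hence $\alpha\Lambda^t/2\ge2h_r=b_r$, as required.

Each level below $N$ is left in finite time. Afterward the iterate alternates between the two coordinates of level $N$. Their time averages tend to $1/4$, while those of level one tend to zero. The violation tends to $1/8$, which proves (b). ∎

### C. Persistent Disagreement

We first find a forcing pattern that the network amplifies by a factor of order $\tau$. We use the following consequence of a theorem of Peres and Sousi [14, Theorem 1.1]. There is an absolute constant $c>0$ such that every finite irreducible reversible chain with at least two states and holding probabilities at least $1/2$ has a set of stationary measure at least $1/4$ whose expected hitting time, from some state, is at least $c$ times the mixing time.

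**Lemma 6.** *If $W$ is lazy, there are a mean-zero $F\in[-1,1]^n$ and a node $i_*$ such that $H\equiv\sum_{s\ge1}[W^sF]_{i_*}\ge c_1\tau$, where $c_1>0$ is absolute.*

*Proof.* Choose $F$ and $i_*$ to maximize $H$. The Rayleigh quotient of $\mathbf e_1-\mathbf e_2$ shows that the second eigenvalue of $W$ is at least $1/4$. Testing with its eigenvector gives $H\ge1/3$.

Let $A$ be the set provided by [14], and let $\phi=\sum_{s\ge0}W^s(\frac{|A|}n\mathbf 1-\mathbf 1_A)$. Outside $A$ we have $\phi-W\phi\ge1/4$. Optional stopping at the hitting time of $A$ gives $\max\phi-\min\phi\ge c\tau/4$. Hence $4H\ge H+1\ge\|\phi\|_\infty\ge c\tau/8$. ∎

The objectives $f_i(u)=-F_iu$ on $[-\frac12,\frac12]$, with $g\equiv0$, show that the term $\alpha\tau$ of Proposition 1 is attained when $\alpha\tau\le1/4$. To prove (c), we make the global constraints apply the same pattern with strength of order $\beta/\sqrt\tau$.

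*Step 1: the instance.* For $s>0$ we have $\eta ms\le\|\nabla\psi(s\mathbf 1)^+\|_1\le\gamma ms$. By continuity we can choose $s$ with $s\|\nabla\psi(s\mathbf 1)^+\|_1=1/16$. Put $\lambda^\circ=s\mathbf 1$, $\mathbf p=\nabla\psi(\lambda^\circ)$ and $\beta=ms$. Label the constraints so that $p_1$ is the largest entry of $\mathbf p$. The hypotheses of (c) give

$$\tfrac14\sqrt{m/\gamma}\le\beta\le\tfrac14\sqrt{m/\eta}\le2\sqrt{Q_\psi/\alpha},\qquad\|\mathbf p\|\le\tfrac14\sqrt{Q_\psi\gamma}\le\tfrac18,\qquad p_1\ge\frac1{16\beta}.$$

Define

$$b=\frac{\alpha\beta}{32},\qquad\kappa=\frac\beta{100\sqrt\tau},\qquad U=4\alpha\kappa\tau,\qquad r=\frac\kappa m,\qquad\mathbf a=\tfrac12(\mathbf e_1-\mathbf e_2)\in\mathbb R^m.$$

Then $b,U\le1/100$, $U\le\kappa$ and $r\le s/100$. Fix a positive $\zeta<\min\{b/8,\,U/2,\,p_1/2,\,\eta r/(8\sqrt m)\}$.

The variable is $\mathbf x=(w,u,\mathbf y)$. The block $\mathbf y$ has a coordinate $y_{i,t}$ for each node $i$ and each $t_0\le t\le T+1$, where $t_0$ is chosen in Step 2 independently of $T$. Let

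$$\mathcal X=[0,\tfrac12]\times[-U,U]\times\mathcal Y,\qquad\mathcal Y=\{\mathbf y\ge\mathbf 0:\|\mathbf y\|_1\le b\},$$

$$f_i(\mathbf x)=\tfrac12w+\tfrac12u^2,\qquad g_k(\mathbf x)=p_k-2p_k^+w+a_ku+h(u,\mathbf y).$$

Here $h$ is the maximum of zero, the functions $-\frac14y_{i,t_0}$, and the functions

$$\ell_{i,t}(u,\mathbf y)=\zeta+\tfrac14(y_{i,t}-b)-\tfrac14y_{i,t+1}+\epsilon_{i,t}(u-u_i^t),\qquad t_0\le t\le T.$$

The numbers $u_i^t\in[-U,U]$ and $|\epsilon_{i,t}|\le4\kappa/\beta$ are fixed in Step 3. Whatever their values, the last term of $\ell_{i,t}$ is at most $8\kappa U/\beta\le b/8$ on $\mathcal X$. Therefore

$$\ell_{i,t}<0\ \text{ at every point of }\mathcal X\text{ with }y_{i,t}=0. \tag{12}$$

In particular, $h(u,\mathbf 0)=0$ and the point $(\frac12,0,\mathbf 0)$ is feasible. The diameter and all subgradient norms are less than one.

*Step 2: convergence of the multipliers.* Initially every node selects the zero subgradient of $h$, so $\mathbf y$ stays at zero. In this step write $\mathbf x=(w,u)$ and $g=\mathbf p+A\mathbf x$, where $A=[-2\mathbf p^+,\ \mathbf a]$ has norm at most one. Put $\mu=\lambda-\lambda^\circ$, and let primes denote the next iterate.

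Apply (8) with $\mathbf z=(\mathbf 0,\lambda^\circ)$. Since $A^\top\lambda^\circ=(-\frac18,0)$, the inner product there equals

$$\big[\tfrac38w'+uu'\big]+\big[\langle\mu,A\mathbf x'\rangle-\langle\mu',A\mathbf x\rangle\big]+\langle\nabla\psi(\lambda)-\mathbf p,\mu'\rangle.$$

The first bracket is at least $\frac12\|\mathbf x'\|^2-\frac12\|\mathbf x'-\mathbf x\|^2$. By (2) and strong convexity, the last term is at least $\frac\eta2\|\mu'\|^2-\frac\gamma2\|\mu'-\mu\|^2$. The second bracket equals

$$\langle\mu',A\mathbf x'\rangle-\langle\mu,A\mathbf x\rangle-\langle\mu'-\mu,A(\mathbf x'+\mathbf x)\rangle,$$

and the final inner product is at most $\frac1{4\alpha}\|\mu'-\mu\|^2+2\alpha(\|\mathbf x'\|^2+\|\mathbf x\|^2)$.

Let $E=\frac1{2\alpha}(\|\mathbf x\|^2+\|\mu\|^2)+\langle\mu,A\mathbf x\rangle$, so that $E\ge\frac{1-\alpha}{2\alpha}\|\mu\|^2$. As $\alpha\le1/100$ and $\alpha\gamma\le1/2$, the preceding bounds give

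$$E'+\tfrac12\|\mathbf x'\|^2+\tfrac\eta2\|\mu'\|^2\le E+2\alpha(\|\mathbf x'\|^2+\|\mathbf x\|^2).$$

Summation shows that $\mathbf x^t\to\mathbf 0$, $\lambda^t\to\lambda^\circ$ and $E^t\le E^0$. The last inequality implies $\|\mu^t\|\le2\|\lambda^\circ\|$, so $\Lambda^t\le3\beta$.

Whenever $\|\lambda-\lambda^\circ\|\le r$, the $w$-gradient $\frac12-2\langle\mathbf p^+,\lambda\rangle$ is at least $1/4$. Thus $w^t$ is eventually zero. Choose $t_0$ so that, at both times $t_0-1$ and $t_0$, we have $w=0$, $|u|\le\zeta$ and $\|\lambda-\lambda^\circ\|\le r/2$. Denote the value of $u$ at time $t_0$ by $u^\circ$.

*Step 3: separation of the nodes.* We use an elementary property of $\mathcal Y$. If one coordinate of a vector exceeds zero and every other coordinate by at least $b$, then its projection onto $\mathcal Y$ is the corresponding vertex.

At time $t_0-1$, let node $j$ select the subgradient $-\frac14\mathbf e_{j,t_0}$ of $h$. This does not affect $w$, $u$ or $\lambda$ at time $t_0$. Before projection, coordinate $(j,t_0)$ at node $i$ equals $\alpha W_{ij}\Lambda_j/4$. Since $|\Lambda_j-\beta|\le\beta/100$, laziness gives

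$$\tfrac\alpha4(W_{ii}\Lambda_i-W_{ij}\Lambda_j)\ge b\qquad(j\ne i). \tag{13}$$

Hence $\mathbf y_i^{t_0}=b\mathbf e_{i,t_0}$.

With $F$ from Lemma 6, define mean-zero sequences by $v^{t_0}=\chi^{t_0}=\mathbf 0$ and

$$v^{t+1}=W(v^t+\alpha\kappa F),\qquad\chi^{t+1}=W(\chi^t+\alpha v^t).$$

By (3), $\|v^t\|_\infty\le U/2$ and $\|\chi^t\|_\infty\le4\alpha^2\tau^2\kappa\le r/(4Q_\psi)$. Set $u_i^t=u^\circ+v_i^t$. We choose the slopes $\epsilon_{i,t}$ inductively so that, for $t_0\le t\le T$,

$$\mathbf x_i^t=(0,\,u_i^t,\,b\mathbf e_{i,t}),\qquad\|\lambda_i^t-\lambda^\circ-\chi_i^t\mathbf a\|\le r/2. \tag{14}$$

This holds at $t_0$. Suppose it holds at time $t$, so that $\|\lambda_j^t-\lambda^\circ\|\le r$ for all $j$. By (12), $\ell_{j,t}$ is the only active piece of $h$ at $\mathbf x_j^t$, and its value is $\zeta$. Also by (12), its slope has no effect on earlier iterates. Set

$$\epsilon_{j,t}=-\frac{\kappa F_j+u_j^t+\langle\mathbf a,\lambda_j^t\rangle}{\Lambda_j^t}.$$

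Since $\langle\mathbf a,\lambda^\circ\rangle=0$, each term of the numerator is at most $\kappa$ in absolute value. Hence $|\epsilon_{j,t}|\le4\kappa/\beta$. We check the four blocks of (14) at time $t+1$.

- The $w$-gradients are positive, so $w$ remains zero.
- The choice of slope gives $\hat u_j^t=u_j^t+\alpha\kappa F_j$. Averaging produces $u_i^{t+1}\in[-U,U]$.
- Before projection, coordinate $(j,t)$ of $\mathbf y$ at node $i$ is $W_{ij}(b-\alpha\Lambda_j^t/4)\le0$, and coordinate $(j,t+1)$ is $\alpha W_{ij}\Lambda_j^t/4$. Inequality (13) still holds, so the projection is $b\mathbf e_{i,t+1}$.
- We have $g(\mathbf x_j^t)=\mathbf p+(u^\circ+v_j^t)\mathbf a+\zeta\mathbf 1$. Comparing the gradient steps from $\lambda_j^t$ and from $\lambda^\circ+\chi_j^t\mathbf a\in\mathbb R_+^m$ gives
$$\|\hat\lambda_j^t-\lambda^\circ-(\chi_j^t+\alpha v_j^t)\mathbf a\|\le(1-\alpha\eta)\tfrac r2+\alpha\gamma|\chi_j^t|+2\alpha\zeta\sqrt m\le\tfrac r2.$$
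Averaging and projection preserve this bound, because $\lambda^\circ+\chi_i^{t+1}\mathbf a\in\mathbb R_+^m$.

This proves (14), and with it $\Lambda_i^t\le3\beta$ throughout.

*Step 4: the outputs.* The trajectory of $(w,u)$ does not depend on $T$. As $T\to\infty$, we have $\tilde w_{i_*}^T\to0$ and $\tilde u_{i_*}^T\to u^\circ+\alpha\kappa H$. The network mean of $\tilde u_i^T$ tends to $u^\circ$. Since $h\ge0$ and $|u^\circ|\le p_1/2$, for all large $T$ we obtain

$$\max_j\|\tilde{\mathbf x}_{i_*}^T-\tilde{\mathbf x}_j^T\|\ge\tfrac12\alpha\kappa H,\qquad g_1(\tilde{\mathbf x}_{i_*}^T)\ge\tfrac12p_1+\tfrac14\alpha\kappa H.$$

Lemma 6 gives $\alpha\kappa H\ge c_1\alpha\beta\sqrt\tau/100$. This proves (c) with $c_0=c_1/400$. ∎

**Remark 4.** The last two examples select subgradients at kinks. The selection can be made a function of the point alone, at the price of an arbitrarily small difference between the objectives. Append $n$ coordinates confined to a small box. Let $f_i$ decrease in the $i$-th of them, with a slope so small that the far side of the box is not reached by time $T$. The appended part of $\mathbf x_i^t$ is then a fixed multiple of row $i$ of $\sum_{s=1}^tW^s$. Its sum identifies $t$. For lazy $W$ and $t\ge1$ the rows are distinct, because $W$ is positive semidefinite and $(\mathbf e_i-\mathbf e_j)^\top W(\mathbf e_i-\mathbf e_j)>0$. Thus the point also identifies the node, as Section IV-C requires.

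## V. Conclusion

For at least two constraints, lazy weights and small tolerances, the settling time of the regularized primal-dual method is $\Theta((M+\sqrt{M\tau})\delta^{-4})$, where $M=\max\{1,m/Q\}$. The factor $M$ arises because the regularizer must restrain many multipliers acting together while leaving each one free to enforce its own constraint. The factor $\sqrt\tau$ is the persistent disagreement that shared nonsmooth constraints can create. A single constraint reduces the network factor to at most a logarithm.

We have not determined whether that logarithm is necessary. Our lower bounds on the settling time also leave open what can be gained from varying step sizes or from tuning for a single horizon.
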